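# MONOTONE CHOICE UNDER COUNTABLY MANY INDEPENDENT SHOCKS HAS NO BOREL CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

We study the distributions of binary choices that monotone comparative statics can generate from countably many independent, unobserved shocks. For a fixed, sufficiently large number of choices, the sets in which this class meets a line segment are exactly the analytic sets. The class is therefore not Borel, and no countable list of Borel restrictions can strengthen association to a necessary and sufficient condition. Recognizing its rational members is $\Sigma^1_1$-complete.

KEYWORDS: Comparative statics, association, independent shocks, Harris inequality, analytic set.

## 1. INTRODUCTION

WHEN THE PARAMETERS facing a decision maker are unobserved, a comparative statics theorem can be confronted with data only through the joint distribution of choices. Milgrom and Shannon (1994) close their paper with a restriction of this kind. Choices that rise with a common collection of independent shocks are *associated*: any two nondecreasing functions of them have nonnegative covariance (Harris (1960), Esary, Proschan, and Walkup (1967)). Holmstrom and Milgrom (1994) use this fact to explain why features of firms occur together.

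Unlike the Monotonicity Theorem of Milgrom and Shannon, this restriction has no converse. Kahn (2022) found an associated distribution that finitely many independent shocks cannot generate. Gladkov (2023) proved a further polynomial inequality, which shows that they cannot even approximate it. One might hope to keep adding restrictions until they become sufficient. In a network with a fixed finite number of independent latent variables and no monotonicity requirement, finitely many polynomial inequalities do suffice (Rosset, Gisin, and Wolfe (2017)).

We show that this program cannot be completed when countably many shocks are allowed. Take two distributions of $n$ binary choices and ask which of their mixtures are consistent with the theory. The set of such mixing weights is always analytic. Our main theorem says that, once $n$ is large enough, *every* analytic subset of $[0,1]$ occurs. The answer can be the Cantor set, the irrational numbers, or a set that is not Borel.

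The statement is modeled on the universality theorems of Mnëv (1988) and Cooper, Král', and Martins (2018). Hatami and Norine (2011) and Fu, Miller, and Slofstra (2021) prove undecidability results for graph densities and quantum correlations. From the work on graph limits we borrow the idea of forcing hidden structure by making an average of squares vanish. There, the independent copies needed to form a square are part of the model. Here they must themselves be forced by the data.

Section 2 states the results and develops three lemmas about dependence on shocks. Section 3 reduces a finite system of moment conditions to a single distribution, and Section 4 extends the reduction to infinitely many unobserved choices. Section 5 completes the proofs, and Section 6 discusses their limits. The Appendix constructs the independent copies.

## 2. THE THEORY OF REALIZABLE DISTRIBUTIONS

Let $\theta=(\theta_1,\theta_2,\dots)$ be independent real random variables with arbitrary distributions, called *shocks*. A random variable or vector is *increasing* if it is a nondecreasing Borel function of $\theta$. A *bit* takes values in $\{0,1\}$. We write $[\,\cdot\,]$ for an indicator, $|x|$ for the sum of the coordinates of a binary vector, and $\mathbb N=\{0,1,\dots\}$. Relations between random variables hold almost surely.

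A distribution on $\{0,1\}^n$ is *realizable* if it is the law of an increasing vector for some choice of shocks. Let $\mathcal R_n$ be the set of these distributions. They are precisely the ones that the ordinal theory of comparative statics allows.

**THEOREM 1:** *A distribution is realizable if and only if, for some shocks, it is the law of the greatest maximizer over $\{0,1\}^n$ of a Borel objective $f(x,\theta)$ that is quasisupermodular in $x$ and has the single crossing property in $(x;\theta)$.*

PROOF: By Theorem 4 and Corollary 2 of Milgrom and Shannon (1994), the maximizers form a sublattice that is nondecreasing in $\theta$ in the strong set order. Its greatest element is therefore increasing. Conversely, an increasing vector $X(\theta)$ uniquely maximizes $\sum_v x_v(2X_v(\theta)-1)$, which is modular in $x$ and has increasing differences. *Q.E.D.*

A subset of a Polish space $P$ is *analytic* if it is the projection of a closed subset of $P\times\mathbb N^{\mathbb N}$. Borel sets and continuous preimages of analytic sets are analytic, and $[0,1]$ has analytic subsets that are not Borel (Kechris (1995, Section 14)).

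**THEOREM 2 (Universality Theorem):** *For every $d\geq1$ there is an $n$ with the following property. A set $S\subset[0,1]^d$ is analytic if and only if there is an affine map $s\mapsto\nu_s$ from $[0,1]^d$ to the distributions on $\{0,1\}^n$ such that*
$$S=\{s\mid \nu_s\in\mathcal R_n\}.$$

**COROLLARY 1:** *For all sufficiently large $n$, the set $\mathcal R_n$ is not Borel. In particular, it cannot be obtained from polynomial inequalities by iterating countable conjunctions and disjunctions.*

PROOF: Take $d=1$ and $S$ not Borel. To increase $n$, append constant coordinates. *Q.E.D.*

There is a parallel result for rational data. A set $W\subset\mathbb N$ is $\Sigma^1_1$ if there is a computable sequence of trees $T_k$ of finite integer sequences such that $k\in W$ exactly when $T_k$ has an infinite branch. It is *complete* if every such set reduces to it by a computable map. A complete set is not arithmetical (Rogers (1967, Chapter 16)).

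**THEOREM 3:** *For some fixed $n$, the set of rational distributions in $\mathcal R_n$ is $\Sigma^1_1$-complete.*

Theorems 2 and 3 are proved in Section 5.

### *Dependence on Shocks*

A variable *depends on* a shock if independently redrawing that shock changes the variable with positive probability. The first lemma is the Harris inequality with its familiar equality case, which is also the tool used by Kahn (2022).

**LEMMA 1:** *Let $F$ and $F'$ be bounded and increasing. Then $F$ equals an increasing function of the shocks on which it depends. Moreover, $\operatorname{Cov}(F,F')\geq0$, with equality if and only if they depend on no common shock.*

PROOF: Redrawing finitely many shocks on which $F$ does not depend leaves it unchanged. Approximation in $L^1$ by functions of finitely many shocks shows that all such shocks may be redrawn together. Thus $F$ equals its average over them, which is increasing.

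The inequality is that of Harris, extended to countable products by martingale convergence. Let $F_i=E(F\mid\theta_i)$. Applying the inequality conditionally on $\theta_i$ gives $\operatorname{Cov}(F,F')\geq\operatorname{Cov}(F_i,F_i')$. By monotonicity, redrawing $\theta_i$ produces the same mean absolute change in $F$ as in $F_i$. If both variables depend on $\theta_i$, then $F_i$ and $F_i'$ are nonconstant nondecreasing functions of one real variable, so their covariance is positive. If they share no shock, they are independent. *Q.E.D.*

The next two lemmas recover an increasing variable from one that is seen only on part of the sample space.

**LEMMA 2:** *Let $H,H'$ be events of positive probability determined by disjoint sets of shocks $\Theta,\Theta'$. Let $Y,Y'$ be increasing bits that agree on $H\cap H'$. Suppose that $Y$ does not depend on $\Theta'$ and $Y'$ does not depend on $\Theta$. Then there is an increasing bit $W$, depending only on shocks common to $Y$ and $Y'$, that equals $Y$ on $H$ and $Y'$ on $H'$. It is the average of $Y$ over $\Theta$, conditional on $H$.*

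PROOF: Given $H\cap H'$ and the shocks outside $\Theta\cup\Theta'$, the two bits are independent and equal, hence constant. Call their value $W$. It is the stated average of $Y$, and also the corresponding average of $Y'$. Since $Y$, $W$, and $H$ do not involve $\Theta'$, the equality $Y=W$ holds on all of $H$, and similarly for $Y'$. *Q.E.D.*

**LEMMA 3:** *Let $J=(J_1,\dots,J_k)$ consist of independent, nonconstant, increasing bits, and let $Y$ be an increasing binary vector. Let $R\subset\{0,1\}^k$ be connected under changes of one coordinate, with no coordinate constant on $R$. If $E(|Y|\mid J=r)$ is constant on $R$, then $Y$ agrees on $\{J\in R\}$ with an increasing vector independent of $J$.*

PROOF: The sets $\Theta_j$ of shocks on which the $J_j$ depend are disjoint. Suppose $r,r'\in R$ differ only in coordinate $j$. Condition on all shocks outside $\Theta_j$, on the event that the other coordinates of $J$ agree with $r$. The conditional covariances of the $Y_v$ with $J_j$ are nonnegative, and their sum has mean zero. By Lemma 1, $Y$ is conditionally constant.

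Now draw two independent copies of each block $\Theta_j$, one conditioned on each value of $J_j$, and one copy $\theta^0$ of the remaining shocks. Let $Y^r$ be the value of $Y$ at the copies selected by $r$. By connectedness, all $Y^r$ with $r\in R$ agree. Each conditioned copy is unused by some $r\in R$, so the common value is a function of $\theta^0$. It equals $E(Y^r\mid\theta^0)$, which is increasing. *Q.E.D.*

## 3. REDUCING MOMENT CONDITIONS TO ONE DISTRIBUTION

A *finite system* has a parameter $s\in[0,1]^d$ and an unknown increasing binary vector $X$. It consists of finitely many conditions of the forms
$$E\varphi_r(X)=c_r(s),\qquad \operatorname{Cov}(X_v,X_w)=0\quad(v\ne w),$$
where $\varphi_r$ has rational values and $c_r$ is affine with rational coefficients. Such a system can, in particular, forbid specified values of $X$.

A finite system need not determine the law of $X$. We must therefore certify its equations while concealing all other probabilities. De Loera and Onn (2006) encode linear systems by prescribed margins in a setting without shocks. The following construction also preserves realizability.

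**THEOREM 4:** *For every finite system there is an affine family $\nu_s$ of distributions on a fixed finite cube, with rational coefficients, such that $\nu_s$ is realizable if and only if the system is solvable at $s$.*

PROOF: *Step 1: Removing covariances.* Give each bit a partner $X_v'$ and require $E(X_v+X_v')=1$. Replace each covariance condition by
$$E(X_v+X_v')(X_w+X_w')=1.$$
A solution of the old system extends by taking fresh independent partners. Conversely, the new equation says that four nonnegative covariances sum to zero. We may thus assume that there are no covariance conditions and that one equation fixes $E|X|$.

*Step 2: Putting mass at the top.* Add two bits $J,J'$ and require them to be fair and independent. Require $X$ to be all ones when $JJ'=1$, and to satisfy the old equations conditionally on each of the other three values of $(J,J')$. These conditions are linear. By Lemma 3, a solution yields a solution of the old system. Conversely, in an old solution replace $X_v$ by $X_v\vee JJ'$, with $J,J'$ fresh.

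Rename the entire vector $X$, with coordinate set $V$ of size $n$. Its mean total is still fixed. Whenever the system is solvable, some solution is all ones with probability at least $1/4$.

By adding multiples of $|x|$ and rescaling, we may take every $\varphi_r$ to be nondecreasing, with $\varphi_r$ and $c_r$ taking values in $[1/4,3/4]$. One of the $\varphi_r$ is a strictly increasing affine function of $|x|$. Let $Q$ be a common denominator of their values.

*Step 3: Passing to margins.* Put $\gamma=8^{-2^n}$. Start from the vector of ones and, independently for each nonempty $T\subset V$, set all coordinates in $T$ to zero with probability $1-\gamma$. Call the resulting law $\mu$, and write $\mu[I]$ for its probability of being all ones on $I$.

Introduce a vector $Y\in\{0,1\}^V$, bits $\tau,\tau',g_r$, and a variable $U\in\{1,\dots,Q\}$ coded by the bits $[U>j]$. Prescribe the following margins.

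(a) In $(Y,U,(g_r)_r)$, the vector $Y$ has law $\mu$, the variable $U$ is uniform and independent of $Y$, and $g_r=[U>Q-Q\varphi_r(Y)]$.

(b) In $(U,\tau,\tau')$, the three variables are independent and $U$ is uniform. The bits have a fixed positive rational mean, so small that $\varepsilon=P(\tau\vee\tau'=1)\leq\mu[V]/4$.

(c) In each $(g_r,\tau,\tau')$, the last two bits are as in (b). The conditional mean of $g_r$ is $c_r(s)$ at each value other than $(0,0)$. At $(0,0)$ it is $(E_\mu\varphi_r-\varepsilon c_r(s))/(1-\varepsilon)$.

These are probability distributions, they agree on overlaps, and they are affine in $s$.

Suppose increasing variables have these margins. By Lemma 1, $U$ is independent of $(Y,\tau,\tau')$. Hence $E(\varphi_r(Y)\mid\tau,\tau')=c_r(s)$ away from $(0,0)$. Lemma 3 extracts a solution $X$.

Conversely, take a solution $X$ as in Step 2. Define $\psi$ by
$$\mu[I]e^{-\psi(I)}=\frac{1}{1-\varepsilon}\left(\frac{\mu[I]}{P(X=1\text{ on }I)}-\varepsilon\right).\tag{1}$$
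Then $\psi(\varnothing)=0$ and $|\psi|\leq\log8$. Inclusion and exclusion give
$$\psi(I)=\sum_{T\cap I\neq\varnothing}\eta_T,\qquad \eta_T=-\sum_{I'\subset T}(-1)^{|T\setminus I'|}\psi(V\setminus I').$$
Since $|\eta_T|\leq2^n\log8$, we have $\gamma e^{-\eta_T}\leq1$. Repeat the construction of $\mu$ using fresh shocks and these probabilities in place of $\gamma$. The result is an increasing vector $W$ whose probability of being all ones on $I$ is (1). With fresh $\tau,\tau'$, the vector
$$Y_v=X_v\wedge(W_v\vee\tau\vee\tau')$$
is all ones on $I$ with probability $\mu[I]$, so it has law $\mu$. Adding a fresh $U$ gives (a)–(c).

*Step 4: Combining the margins.* Let $(Z_v)$ list all the bits of Step 3. Call a set of coordinates *admissible* if it lies within one of the prescribed margins. Give each $v$ three fresh fair bits, and *select* $v$ when at least two of them are ones. Let $J$ be the vector of these bits and $I(J)$ the selected set.

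If $I(J)$ is admissible, put $\widehat Z_v=Z_v[v\in I(J)]$. Otherwise let $\widehat Z$ be all ones. The prescribed margins determine a law $\nu_s$ for $(J,\widehat Z)$, whether or not any $Z$ has those margins. This law is rational and affine in $s$. If an increasing $Z$ has the margins, then $(J,\widehat Z)$ is increasing, because subsets of admissible sets are admissible.

Conversely, take any realization of $\nu_s$. For each $v$, let $R$ consist of the values $r$ for which $I(r)$ is admissible and contains $v$. This set is connected: turn off the bits of the other coordinates and then turn on all three bits of $v$. No coordinate of $r$ is constant on $R$, since two bits suffice for selection and one does not. The conditional mean of $\widehat Z_v$ is constant on $R$.

Lemma 3 supplies an increasing bit $Z_v$ that equals $\widehat Z_v$ on $\{J\in R\}$ and is independent of $J$. By Lemma 1, the whole vector $Z$ is independent of $J$. Conditioning on each admissible value of $I(J)$ shows that $Z$ has the prescribed margins. *Q.E.D.*

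## 4. INFINITE SYSTEMS

### *Clocks*

To address infinitely many hidden variables with finitely many observed ones, we need independent random integers of known distribution. Fix $q=10^{-6}$ and $K\geq5$.

Consider sets $\xi_1,\dots,\xi_K\subset\mathbb N$, called *sources*. Write $M_a=\sup\xi_a$ and $m_a=\inf\xi_a$, with values $-\infty$ and $+\infty$ for an empty set. The *clock variables* with *index* $\{a\}$ are
$$[M_a\geq0],\quad[M_a\geq1],\quad[m_a<1],\quad[m_a<M_a].$$
Those with index $\{a,b\}$, where $a\neq b$, are
$$C^j_{ab}=[M_a\geq m_b+j],\qquad j=-1,0,1,2,$$
defined to be zero if either source is empty. All are nondecreasing under inclusion. They *report* whether a source is a singleton and, for singletons, whether their positions are zero, equal, or consecutive.

The *standard sources* have mutually independent membership bits, with
$$P(l\in\xi_a)=\frac{q^{l+1}-q^{l+2}}{1-q^{l+2}}.$$
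Thus $P(M_a\geq l)=q^{l+1}$, and $\xi_a=\{l\}$ has probability
$$\pi_l=\frac{(1-q)^2q^{l+1}}{1-q^{l+1}}.$$

An arbitrary increasing vector whose coordinates bear the names of the clock variables does not come with any underlying sets. The next theorem recovers what we need of them. It is proved in the Appendix.

**THEOREM 5 (Clock Theorem):** *There is a finite system in the clock variables, satisfied by the standard sources, with the following property. In every solution there are disjoint sets of shocks $\Theta_a$, and events $E_{a,l}$ determined by $\Theta_a$, such that:*

(i) *If $I$ is a set of at most $K-2$ sources, an increasing bit uncorrelated with all clock variables whose indices miss $I$ does not depend on $\Theta_a$ for any $a\notin I$.*

(ii) *The events $E_{a,l}$, $l\in\mathbb N$, partition the event that $a$ is reported to be a singleton, and $P(E_{a,l})=\pi_l$.*

(iii) *On $E_{a,l}\cap E_{b,l'}$, the clock variables correctly report whether $l=0$, $l'=l$, and $l'=l+1$.*

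### *Computable Coefficients*

An *infinite system* has as its unknowns a deterministic sequence $x\in\{0,1\}^{\mathbb N}$ and increasing bits $Z_0,Z_1,\dots$. It consists of finitely many equations
$$\sum_{i,j}k_r(x,i,j)\,E(Z_iZ_j)=c_r(s).\tag{2}$$
Here $c_r$ is rational and affine, and $|k_r(x,i,j)|\leq Cq^{i+j}$ for some constant $C$. Each $k_r$ is *computable*: an algorithm with access to $x$ evaluates it to any requested accuracy.

**THEOREM 6:** *For every infinite system there is a finite system that is solvable at exactly the same values of $s$.*

PROOF: The ratios $k_r(x,i,j)/(\pi_i\pi_j)$ and $\pi_t/\pi_{t+1}$ are bounded. Successive rounding therefore gives expansions
$$k_r(x,i,j)=\pi_i\pi_j\sum_t\pi_tD_r(i,j,t)\tag{3}$$
with integer digits in a fixed finite range. Code $x$ and the digits by finitely many relations on $\mathbb N$. Some register machine, using those relations as oracles, halts exactly when they fail to code digits satisfying (3). Indeed, every failure can be detected at finite accuracy.

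We use the standard translation of a machine into universal sentences. For each instruction, introduce a relation on the register contents. Require that the initial configuration belong to its relation, that membership be preserved by each machine step, and that the halting relation be empty. Such relations exist exactly when the machine does not halt.

These requirements are finitely many universal sentences. Their atoms are relation symbols and the statements $i=0$, $j=i$, and $j=i+1$. By adding variables, we may assume that the arguments within each atom are distinct.

Treat $Z$ as one more unary symbol. Choose $K\geq5$ at least as large as the number of variables in any sentence, and at least three times every arity. Impose the system of Theorem 5. For each symbol $R$ and each tuple $\mathbf a$ of distinct sources of the appropriate length, add a bit $R_{\mathbf a}$. Require the following.

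(a) $R_{\mathbf a}$ is uncorrelated with the clock variables whose indices miss $\mathbf a$. If $R\neq Z$, it is also uncorrelated with $R_{\mathbf b}$ for disjoint $\mathbf b$.

(b) For disjoint tuples, $R_{\mathbf a}=R_{\mathbf b}$ whenever corresponding sources are reported to be singletons at equal positions.

(c) Assign the variables of each sentence to distinct sources. Its quantifier-free part holds whenever those sources are reported to be singletons.

(d) Writing $D_{r,(1,2,3)}$ for the digit coded by the bits attached to $(1,2,3)$,
$$E\bigl([1,2,3\text{ are reported singletons}]\,D_{r,(1,2,3)}Z_{(1)}Z_{(2)}\bigr)=c_r(s).$$

Given a solution of (2), take fresh standard sources. Set $R_{\mathbf a}=0$ if some source in $\mathbf a$ is empty. If all are singletons, give it the value of $R$ at their positions. In every other case set it to one. These bits are increasing and satisfy (a)–(d).

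Conversely, take a solution of the finite system. By (a) and Theorem 5(i), $R_{\mathbf a}$ does not depend on $\Theta_c$ for $c\notin\mathbf a$. Fix a tuple of positions $\mathbf l$. By (b) and Lemma 2, $R_{\mathbf a}$ agrees on $\bigcap_jE_{a_j,l_j}$ with an increasing bit $R(\mathbf l)$. Disjoint tuples give the same bit. Any two tuples are disjoint from a common third, so all tuples give the same bit.

This bit depends on none of the $\Theta_c$. If $R\neq Z$, then (a) implies that it depends on no shock at all. Every assignment of positions has positive probability, so (c) shows that these deterministic relations satisfy the sentences. Hence (3) holds. The bits $Z(i)$ are jointly independent of the events $E_{a,l}$, and expanding (d) gives (2). *Q.E.D.*

## 5. ANALYTIC SETS

The unknown $x$ ranges over a compact space. To obtain all analytic sets, we need a condition that is not preserved under limits. As in Harel's (1986) recurring domino problems, we require that something happen infinitely often. Let $G$ be the set of binary sequences with infinitely many ones. Recording the number of zeros before each successive one identifies $G$ homeomorphically with $\mathbb N^{\mathbb N}$.

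We enforce this condition by using a limitation of independent shocks. They can monotonically generate the occupancy indicators of a Poisson process on countably many disjoint cells, but not on all dyadic intervals at once.

**THEOREM 7:** *For every computable map $h:\{0,1\}^{\mathbb N}\times\{0,1\}^{\mathbb N}\to[0,1]^d$, there is an infinite system that is solvable exactly when $s\in h(\{0,1\}^{\mathbb N}\times G)$.*

PROOF: The deterministic unknown codes a pair $(x,y)$. Require $EZ_0=1$ and $h(x,y)EZ_0=s$. It remains to add equations that are solvable exactly when $y\in G$.

*The equations.* List the dyadic rationals in $(0,1)$ as $r_1,r_2,\dots$, in order of their reduced denominators. A number in $[2^{-j-1},2^{-j})$ with reduced denominator $2^{k+1}$ is *retained* if $y_j=\dots=y_{k-1}=0$. In particular, $2^{-j-1}$ is always retained. Three facts follow directly.

* A retained $r_l$ has a neighbor on each side, within distance $1/l$, that is either an earlier retained number or an endpoint of $[0,1]$.
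* If $y\in G$, the retained numbers can be arranged in a sequence decreasing to zero.
* If $y\notin G$, there is a retained $r^*$ such that every dyadic in $(0,r^*]$ is retained.

Introduce decreasing bits $o,\alpha_r,\beta_r$. They are meant to indicate that there are no points anywhere, to the right of $r$, and to the left of $r$. Formally,
$$Z_1=1-o,\qquad Z_{2l}=1-\alpha_{r_l},\qquad Z_{2l+1}=1-\beta_{r_l}.$$
Put $\alpha_0=o$ and $\alpha_1=1$. For retained numbers, require
$$Eo=e^{-q},\qquad\alpha_r\beta_r=o,\qquad\alpha_r\leq\alpha_{r'}\quad(r<r').\tag{4}$$
Define
$$\delta_l=q^{l^2},\qquad F_l=e^{q(1-r_l)}\alpha_{r_l}-1,\qquad H_l=1-e^{qr_l}\beta_{r_l}.$$
For each retained $r_l$, form the two sets of retained indices $\{k\mid r_k<r_l\}$ and $\{k\mid r_k\leq r_l\}$. Give each such set $I$ the weight $w_I=l^{-2}$, counting repetitions separately. The total weight is less than four. With sums restricted to retained indices, require
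$$\sum_l\delta_lEF_l=\sum_l\delta_lEH_l=0,\qquad\sum_Iw_I\sum_{k\in I,\ l\notin I}\delta_k\delta_lE(H_kF_l)=0.\tag{5}$$

These conditions form an infinite system. An inequality $A\leq B$ between bits says that $E(A-AB)=0$. A single sum of such nonnegative terms, with weights $\delta_l$ or $\delta_k\delta_l$, enforces $o\leq\alpha_r$, $o\leq\beta_r$, and the nesting in (4). The equation $\sum_l\delta_lE(\alpha_{r_l}\beta_{r_l}-o)=0$ then enforces the products. Constants are absorbed using $Z_0$. All coefficients are computable and decay fast enough.

*Existence when $y\in G$.* The retained numbers divide $(0,1]$ into countably many cells. Occupy the cells independently, leaving a cell of length $t$ empty with probability $e^{-qt}$. Give $o,\alpha_r,\beta_r$ their intended meanings. Then $EF_l=EH_l=0$, and $H_k$ is independent of $F_l$ when $r_k<r_l$. Thus (4) and (5) hold.

*The means in any solution.* Write $f_l=EF_l$, $g_l=EH_l$, and $\sigma=\sum_l\delta_lf_l^2$. We show that $\sigma=0$.

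By (4), $-1/2\leq f_l\leq1$. Lemma 1 gives $(1+f_l)(1-g_l)\leq1$, so
$$g_l-f_l\geq-2f_l^2.\tag{6}$$
Let $\Phi_I=\sum_{l\in I}\delta_lf_l$ and $\Psi_I=\sum_{l\in I}\delta_lg_l$. The terms $\delta_l(g_l-f_l)$ sum to zero, and their negative parts total at most $2\sigma$. Hence $|\Psi_I-\Phi_I|\leq2\sigma$.

Since $H_k$ is increasing and $F_l$ is decreasing, $E(H_kF_l)\leq g_kf_l$. Consequently (5) implies $\sum_Iw_I\Psi_I\Phi_I\leq0$, and therefore
$$\sum_Iw_I\Phi_I^2\leq2\sigma\sum_Iw_I|\Phi_I|\leq4\sigma\Bigl(\sum_Iw_I\Phi_I^2\Bigr)^{1/2}.$$
Each of the two sets formed at $r_l$ thus has $|\Phi_I|\leq4l\sigma$. Subtracting their sums gives
$$\delta_l|f_l|\leq8l\sigma.\tag{7}$$

Suppose $\sigma>0$. Let $p$ be the least positive integer with $\sum_{l>p}\delta_l\leq\sigma/4$, where this sum runs over all integers $l>p$. Then $\sigma\leq8\delta_p$. For retained indices $l<p$, (7) gives
$$|f_l|\leq64pq^{2p-1}\leq q/p^2.$$
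Using (7) again, these indices contribute at most $4q\sigma$ to $\sigma$.

If $r_p$ is retained, compare $\alpha_{r_p}$ with its two earlier neighbors. The means at the endpoints are exact, so
$$(1-q/p^2)e^{-q/p}\leq1+f_p\leq(1+q/p^2)e^{q/p}.$$
Thus $|f_p|\leq3q/p$, and (7) bounds its contribution by $24q\sigma$. Later indices contribute at most $\sigma/4$. This gives $\sigma\leq(28q+1/4)\sigma$, a contradiction.

Hence all $f_l$ vanish. By (5) and (6), so do all $g_l$. For every retained $r$, we conclude that $E\alpha_r=e^{-q(1-r)}$ and that $\alpha_r,\beta_r$ are uncorrelated. They therefore depend on disjoint sets of shocks.

*Nonexistence when $y\notin G$.* The bit $\beta_{r^*}$ is nonconstant, so it depends on some shock $\theta_i$. Then $\alpha_{r^*}$ does not depend on that shock, while $o=\alpha_{r^*}\beta_{r^*}$ does. Draw $\theta_i$ twice. With positive probability, $o$ is one at the lower draw and zero at the higher.

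On this event all $\alpha_r$ and $\beta_r$ are one at the lower draw. If $\alpha_r$ does not depend on $\theta_i$, it remains one at the higher draw. If it does depend on $\theta_i$, then $\beta_r$ remains one, and $\alpha_r$ must become zero. Thus one fixed pattern of all the $\alpha_r$, with $\alpha_0=0$ and $\alpha_{r^*}=1$, has positive probability.

On every sufficiently fine dyadic grid in $[0,r^*]$, this pattern changes from zero to one between adjacent points. At mesh $2^{-k}$, that change has probability at most $q2^{-k}$, by the nesting and the formula for $E\alpha_r$. Letting $k\to\infty$ gives a contradiction. *Q.E.D.*

Together, Theorems 4, 6, and 7 give a rational affine family with
$$\nu_s\text{ realizable}\iff s\in h(\{0,1\}^{\mathbb N}\times G).\tag{8}$$
The matching upper bound is elementary.

**LEMMA 4:** *The set $\mathcal R_n$ is analytic, and its rational members form a $\Sigma^1_1$ set. Every member is a limit of distributions realizable with finitely many shocks.*

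PROOF: Quantile functions and binary expansions allow us to replace the shocks by fair bits. Take conditional expectations of a realization given finitely many bits, and round each coordinate at $1/2$. Passing to a subsequence gives increasing vectors $X^k$, each using finitely many bits, such that $P(X^k\neq X^{k+1})\leq2^{-k}$ and the law of $X^k$ is within $2^{-k}$ of $\nu$ in total variation.

Conversely, the coordinatewise upper limit of any such sequence realizes $\nu$. Each $X^k$ has an integer code. The conditions are closed in $\nu$ and the sequence of codes, and for rational $\nu$ they define a uniformly computable tree. *Q.E.D.*

PROOF OF THEOREM 2: Every set of the stated form is analytic by Lemma 4. For the converse, split $x$ into sequences $x^0,\dots,x^d$. Effectively list the cylinder sets $O_k$ of $(\{0,1\}^{\mathbb N})^{d+1}$. Let $h$ have the $d+2$ coordinates
$$\sum_k2^{-k-1}x^i_k\quad(1\leq i\leq d),\qquad\sum_k2\cdot3^{-k-1}x^0_k,\qquad\sum_k2^{-k-1}x^0_k\,[(x^1,\dots,x^d,y)\in O_k].$$
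This map is computable. Apply (8), obtaining a cube whose dimension depends only on $d$.

If $S$ is analytic, the set of binary expansions of its points is the projection of a relatively closed subset of $(\{0,1\}^{\mathbb N})^d\times G$. That subset is obtained by removing a collection of cylinders. Let $z$ be the sum of $2\cdot3^{-k-1}$ over their indices. The value $z$ determines $x^0$, and the last coordinate of $h$ vanishes exactly when those cylinders are avoided. Hence $s\in S$ if and only if $\nu_{(s,z,0)}$ is realizable. *Q.E.D.*

PROOF OF THEOREM 3: Let the trees $T_k$ describe a complete $\Sigma^1_1$ set. Let $y^{(m)}$ list the lengths of the completed runs of zeros, including empty runs, in the first $m$ bits of $y$. Define
$$h(x,y)=\Bigl(\sum_k2\cdot3^{-k-1}x_k,\ \sum_{k,m}2^{-k-m-2}x_k[y^{(m)}\notin T_k]\Bigr).$$
By (8), the rational distribution at $(2\cdot3^{-k-1},0)$ is realizable exactly when $T_k$ has an infinite branch. Lemma 4 supplies the upper bound. *Q.E.D.*

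It follows that $\mathcal R_n$ can lie strictly between the two classes studied by Kahn and Gladkov.

**COROLLARY 2:** *For some $n$, a rational distribution on $\{0,1\}^n$ is realizable but requires infinitely many shocks. Another is a limit of distributions realizable with finitely many shocks but is not realizable.*

PROOF: Applying Carathéodory's theorem to one shock at a time, as in Rosset, Gisin, and Wolfe (2017), replaces finitely many shocks by finitely supported ones. This preserves monotonicity and the law of the choices. The finite-shock class is thus a computable union of compact semialgebraic sets. By Tarski's (1951) decision procedure for the real field, the rational members of this class and of its closure form arithmetical sets. The rational members of $\mathcal R_n$ lie between them and, for the $n$ of Theorem 3, do not form an arithmetical set. *Q.E.D.*

## 6. CONCLUDING REMARKS

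Two short ordinal conditions characterize the objectives that have monotone comparative statics. The distributions that those objectives generate from countably many independent shocks are as complicated as their definition permits. By the proof of Theorem 1, strengthening the ordinal conditions to supermodularity and increasing differences does not change this conclusion.

Allowing infinitely many shocks is essential to Corollary 1, since the finite-shock class is a countable union of compact sets. Our results also concern exact consistency. The constructions use zero probabilities and exact independence, and they do not rule out useful approximate tests. Finally, the number of choices is fixed but very large. We have not determined the smallest $n$ for which $\mathcal R_n$ fails to be Borel.

## APPENDIX: PROOF OF THE CLOCK THEOREM

### *The System*

Require clock variables with disjoint indices to be uncorrelated. Forbid all vectors of clock variables that cannot be produced by finite sets $\xi_1,\dots,\xi_K$. Prescribe the means $q$, $q^2$, and $q/(1+q)$ for $[M_a\geq0]$, $[M_a\geq1]$, and $[m_a<1]$.

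For distinct sources $a,a',b,d,e$, define the following functions of the clock variables, and likewise $A_{a'},B_{a'},V_{a'}$:
$$A_a=[m_a<M_b+2]=C^{-1}_{ba},\qquad B_a=C^2_{ad},\qquad V_a=C^2_{ad}-qC^1_{ad},$$
$$\Gamma=(A_a-A_{a'})(B_a-B_{a'}),$$
$$H_{=}=[M_b=m_e=m_d],\qquad H_{<}=[M_b=m_e<m_d<\infty].$$
For every such choice, require
$$E(B_a-B_{a'})=E(\Gamma H_{=})=E(\Gamma H_{<})=E(V_aV_{a'}H_{=})=0.\tag{A1}$$

The standard sources satisfy these conditions. Conditional on $\xi_b,\xi_d,\xi_e$, sources $a$ and $a'$ are independent and identically distributed. When $M_b\leq m_d$, the bits $A_a$ and $B_a$ concern disjoint parts of $\xi_a$. Also, $V_a$ has conditional mean zero.

Now take an arbitrary solution. Put a shock in $\Theta_a$ if a variable with index $\{a\}$ depends on it, or if for every $b\neq a$ some variable with index $\{a,b\}$ depends on it. Property (i) follows from Lemma 1 by choosing $b\notin I\cup\{a\}$. In particular, a clock variable whose index omits $a$ does not depend on $\Theta_a$. For $a'\neq a$, every shock in $\Theta_a$ affects some variable whose index omits $a'$. The sets $\Theta_a$ are therefore disjoint.

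### *Recovering Positions*

We construct increasing bits named $[M_a\geq l]$ and $[m_a<l]$, depending only on $\Theta_a$. Levels zero and one are given, with $[m_a<0]=0$. Expressions such as $\{M_a=l\}$ denote the corresponding Boolean combinations. Put
$$E_{a,l}=\{M_a=l,\ m_a\geq l\}.$$

Suppose the construction has reached level $l+1$ and all $E_{b,l}$ have positive probability. We claim that it extends to level $l+2$ so that, on $E_{b,l}$, source $b$ is reported to be a singleton and
$$[M_a\geq l+j]=C^j_{ab},\qquad[m_a<l+j]=C^{1-j}_{ba}\qquad(a\neq b;\ j=0,1,2).\tag{A2}$$

For $l=0$, the support restriction gives the singleton assertion and the cases $j=0,1$. For $l>0$, condition also on $E_{c,l-1}$ for a spare source $c$. This is harmless, because that event has positive probability and is independent of all the variables under discussion. By the preceding instance of (A2), source $b$ is reported as a singleton one step above $c$. The same assertions follow.

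This argument also shows that on $E_{b,l}\cap E_{b',l}$ the two sources are reported as singletons at the same position. Their comparisons with $a$ then agree. Lemma 2 defines the bits for $j=2$, independently of the choice of $b$. Every shock on which either bit depends affects a variable with index $\{a,b\}$ for every $b$, and so belongs to $\Theta_a$. This proves the claim.

The same use of a spare source justifies the notation. Consider a relation among the clock variables of at most three sources and their bits at levels $l,l+1,l+2$. If it holds for actual sets, it holds almost surely in our solution: condition on $E_{c,l}$ and use (A2) and the support restriction. In particular:

* The level events are nested, and $\{m_a<l\}\cup\{M_a\geq l\}=\{M_a\geq0\}$.
* On $\{M_b=l\}$ or $\{m_b=l\}$, we may substitute $l$ in the comparisons used below.

Define
$$u_a(l)=P(M_a\geq l),\qquad v_a(l)=q-P(m_a<l),$$
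$$\kappa_a(l)=\operatorname{Cov}([m_a<l],[M_a\geq l]).$$
Then $0\leq\kappa_a(l)\leq q$. The two events in the covariance have a union of probability $q$, which gives
$$v_a(l)=\frac{(1-q)u_a(l)-\kappa_a(l)}{1-u_a(l)}.\tag{A3}$$

### *The Induction*

Put $\lambda_l=q^{l+1}$. We prove for every $n$ that the construction reaches level $n+1$ and that
$$.99\lambda_l\leq u_a(l),\,v_a(l)\leq1.01\lambda_l\qquad(l\leq n+1,\ \text{all }a).\tag{A4}$$
The prescribed means give the case $n=0$.

Assume (A4). Then $P(E_{a,n})\geq v_a(n)-u_a(n+1)>0$, so level $n+2$ can be constructed. For $l\leq n$, both $P(M_a=l)$ and $P(m_a=l)$ lie within two percent of $\lambda_l$.

Fix $a,a',b,d,e$, and let $\Delta$ denote the value for $a$ minus that for $a'$. For $0\leq l\leq n$, put
$$z_l=\lambda_l^{3/2}\Delta u(l+2),\qquad y_l=\lambda_l^{3/2}\Delta v(l+2).$$
Norms below are Euclidean norms and their operator norms. Also put
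$$k=\sum_{l\leq n}\lambda_l^3\bigl(\kappa_a(l+2)+\kappa_{a'}(l+2)\bigr),\qquad T=(1.01q^{n+2})^5.$$

Use bars for expectations and covariances conditional on all shocks outside $\Theta_a\cup\Theta_{a'}$. This conditioning fixes $H_{=}$ and $H_{<}$, and makes $(A_a,B_a,V_a)$ independent of its primed counterpart. Thus
$$\bar\Gamma=\Delta\bar A\,\Delta\bar B+\overline{\operatorname{Cov}}(A_a,B_a)+\overline{\operatorname{Cov}}(A_{a'},B_{a'}).\tag{A5}$$
Both covariances are nonnegative.

First consider the part of $H_{=}$ or $H_{<}$ on which $M_b\geq n+1$. There $d$ and $e$ are nonempty with $m_d,m_e\geq n+1$, so its probability is at most $(1.01q^{n+2})^3$. On this part,
$$[m_a<n+1]\leq A_a\leq[M_a\geq0],\qquad B_a,\ |V_a|\leq[M_a\geq n+1].$$
Each of $|\Delta\bar A|,|\Delta\bar B|,|\bar V_a|,|\bar V_{a'}|$ is therefore at most $1.01q^{n+2}$. This part contributes at least $-T$ to each of the last three expectations in (A1).

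For $l\leq n$, we have $\Delta\bar A=-\Delta v(l+2)$ on $\{M_b=l\}$ and $\Delta\bar B=\Delta u(l+2)$ on $\{m_d=l\}$. The probability
$$h_l=P(M_b=l)P(m_e=l)P(m_d=l)$$
lies between $.94\lambda_l^3$ and $1.07\lambda_l^3$. Hence $E(\Gamma H_{=})=0$ and (A5) imply
$$k\leq2(\|y\|\|z\|+T).\tag{A6}$$

Next, the first equation in (A1) gives
$$E\bigl([l<m_d<\infty]\Delta\bar B\bigr)=-\sum_{j\leq l}P(m_d=j)\Delta u(j+2).$$
The variable in this expectation is independent of $\Theta_b\cup\Theta_e$. Substitute this identity into $E(\Gamma H_{<})=0$ and discard the nonnegative covariances in (A5). The result is
$$\sum_{j\leq l\leq n}P(M_b=l)P(m_e=l)P(m_d=j)\,\Delta v(l+2)\Delta u(j+2)\leq T.$$
The left side is $\langle y,Nz\rangle$, where $N$ is lower triangular and $N_{lj}$ is within seven percent of $q^{(l-j)/2}$. Summing the norms of its diagonals gives $\|N-\mathrm{Id}\|\leq.1$. With $D=\|y-z\|$, we obtain
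$$.9\|z\|^2-1.1D\|z\|\leq T.\tag{A7}$$

On $[0,q]$, the derivative of $(1-q)u/(1-u)$ is within $2q$ of one. Thus (A3) gives
$$|\Delta v-\Delta u|\leq2q|\Delta u|+2(\kappa_a+\kappa_{a'}).$$
Since $\kappa_a+\kappa_{a'}\leq2q$, it follows that $D^2\leq8q^2\|z\|^2+16qk$. By (A6), $k\leq3\|z\|^2+D^2+2T$. Therefore
$$D^2\leq50q(\|z\|^2+T),\qquad D\|z\|\leq.01(\|z\|^2+T).$$
Substitution in (A7) and (A6) yields
$$\|z\|^2\leq2T,\qquad k\leq7T.\tag{A8}$$

The two sources thus have nearly the same level probabilities, so the last equation in (A1) acts as a sum of squares. Let $\rho_a(l)=u_a(l+2)-qu_a(l+1)$. That equation gives
$$\sum_{l\leq n}h_l\rho_a(l)\rho_{a'}(l)\leq T.$$
We have $\rho_a^2\leq2\rho_a\rho_{a'}+(\Delta\rho)^2$ and $\lambda_l^{3/2}\Delta\rho(l)=z_l-q^{5/2}z_{l-1}$, where $z_{-1}=0$. Hence (A8) implies $\sum_{l\leq n}\lambda_l^3\rho_a(l)^2\leq5T$. In particular,
$$\left|\frac{u_a(l+2)}{q^{l+3}}-\frac{u_a(l+1)}{q^{l+2}}\right|\leq3q^{(5(n-l)+1)/2}\qquad(l\leq n).\tag{A9}$$

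Summing (A9), and using $u_a(1)=q^2$, shows that $u_a(n+2)/q^{n+3}$ is within $.004$ of one. By (A8), $\kappa_a(n+2)\leq8q^{2n+7}$. Equation (A3) now places $v_a(n+2)/q^{n+3}$ within $.01$ of one. Since $a$ was arbitrary, the induction is complete.

### *The Exact Probabilities*

Fix $l$ and let $n\to\infty$ in (A8) and (A9). Together with the prescribed initial means, this gives $u_a(l)=q^{l+1}$ and $\kappa_a(l)=0$ at every level. Thus $[m_a<l]$ and $[M_a\geq l]$ depend on disjoint sets of shocks.

Suppose $[m_a<l]$ depends on a given shock. With positive probability, raising that shock from one draw to another turns this bit on while $[M_a\geq l]$ remains zero. At the lower draw the source is reported empty, so the change also turns on $[m_a<l+1]$. Every shock affecting $[m_a<l]$ therefore affects $[m_a<l+1]$. These two bits are jointly independent of $[M_a\geq l+1]$, and (A3) gives
$$P(E_{a,l})=\bigl(v_a(l)-v_a(l+1)\bigr)\bigl(1-u_a(l+1)\bigr)=\pi_l.$$

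Since $u_a(l)\to0$, the events $\{M_a=l\}$ partition the event that $a$ is reported nonempty. On $\{M_a=l\}$, a spare source at position $l$ shows that $a$ is reported to be a singleton exactly when $m_a\geq l$. This proves (ii). Property (iii) follows from (A2) and the observed bit $[M_a\geq1]$. *Q.E.D.*
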